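# On the Standard Pairs of a Mixed Integer Linear Optimization Problem and Output-Sensitive Construction of its Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly the value function of a rational mixed integer linear optimization problem (MILP) can be constructed when no dimension is fixed and neither the variables nor the right-hand sides are bounded. Assume that no instance is unbounded, break ties among optimal solutions lexicographically, and fix a full-dimensional rational lattice that contains the columns of the integer variables. Let $N$ be the least number of translated monoids of optimal solutions needed to solve every feasible instance with right-hand side in this lattice.

For pure integer problems, we compute such a smallest description in time polynomial in $N$ and the input length. For mixed integer problems, the running time gains a factor $2^{O(d)}$, where $d$ exceeds neither the number of integer variables nor the rank of the continuous columns. This factor is polynomial in $N$ if the lattice also contains half of each integer column. In general it cannot be reduced to $2^{o(d)}$ unless the Exponential Time Hypothesis fails. The output determines the value function exactly at every real right-hand side.

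## 1 Introduction

Solution methods for stochastic and bilevel optimization need the optimal solutions of one problem for many right-hand sides at once. An explicit description of these solutions can be exponentially long, so the natural goal is to construct it in time polynomial in its own length. For a linear optimization problem (LP) with lexicographic tie-breaking, pivoting through the dual feasible bases achieves this goal.

With integer variables, much less is known. Ralphs and Hassanzadeh (2014) represented the MILP value function by translates of a single LP value function and gave an algorithm for finding the translates. The algorithm solves a mixed integer nonlinear problem in each iteration, needs a boundedness assumption to terminate, and may return redundant translates. They remark that finding the minimal representation appears difficult.

In this paper, we show that the guarantee available for LPs holds for every pure integer linear optimization problem (PILP), and we determine what it costs to add continuous variables.

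We consider a matrix $A\in\mathbb Q^{m\times n}$ of rank $m$ with columns $a_1,\dots,a_n$ and a cost vector $c\in\mathbb Q^n$. The integer variables are indexed by $I$ and the continuous ones by $C$. We put $\mathbb M=\mathbb Z^I\times\mathbb R^C$. A set used as a subscript selects coordinates or columns, and $e_j$ denotes a unit vector. The value function is

$$z(b)=\inf\{c^\top x: Ax=b,\ x\in\mathbb M,\ x\ge 0\},\qquad b\in\mathbb R^m. \tag{MVF}$$

We assume $z(0)=0$, which excludes unbounded instances.

Ties are broken by a rational matrix $Q$ of rank $n$ whose first row is $c^\top$. We write $x\prec x'$ if the first nonzero entry of $Q(x'-x)$ is positive, and we require that no $h\ge0$ with $Ah=0$ satisfy $h\prec0$. Placing $c^\top$ above the identity matrix always meets this requirement. From now on, the *optimal solution* for $b$ means the $\prec$-least feasible one, and $x$ is *optimal* if it is the optimal solution for $Ax$.

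We also fix a lattice $\Lambda\subset\mathbb Q^m$ of rank $m$ that contains $a_i$ for all $i\in I$. For integer data one may take $\Lambda=\mathbb Z^m$. We let $L$ be the encoding length of $A$, $Q$, and a basis of $\Lambda$.

A *family* is a set $p+H$, where $H\subseteq\mathbb R^n$ contains $0$ and is closed under addition. A *description* is a finite collection of families that consist of optimal points and together contain the optimal solution for every feasible $b\in\Lambda$. Our measure of output size is

$$N=\text{the least number of families in a description.}$$

**Example 1.** The running example of Ralphs and Hassanzadeh (2014) is

$$\min\ 3x_1+\tfrac72x_2+3x_3+6x_4+7x_5\quad\text{s.t.}\quad 6x_1+5x_2-4x_3+2x_4-7x_5=b, \tag{Ex.1}$$

with $x\ge0$ and $I=\{1,2,3\}$. For $\Lambda=\mathbb Z$, a smallest description has $N=16$ families:

- $u+\mathbb Z_+e_1$ for $u\in\{0,\ e_2,\ 2e_2,\ 3e_2,\ 4e_2,\ \tfrac12e_4\}$;
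- $\tfrac j7e_5+\mathbb Z_+e_3$ for $j=0,1,2,3$;
- six single points, the optimal solutions for $b=2,3,4,8,9,14$. ■

The first ten families come from Gomory's group relaxations. The difficulty lies with the others. In higher dimension, the exceptional right-hand sides form unbounded sets of many different dimensions, and we must find them all without searching the space around them.

The effect of the continuous variables is measured by

$$d=\max_\sigma\ \big(\operatorname{rank}A_C-|\sigma\cap C|\big),$$

where $\sigma$ ranges over the bases of the LP relaxation that are dual feasible with respect to $\prec$. These are the maximal faces of Section 3. We have $d\le\min\{|I|,\operatorname{rank}A_C\}$, so $d=0$ for both LPs and PILPs.

Our main result, Theorem 3, is that **a description with exactly $N$ families can be computed in time $2^{O(d)}\operatorname{poly}(L,N)$**. The time is $\operatorname{poly}(L,N)$ for every PILP. It is also $\operatorname{poly}(L,N)$ for every MILP when $\Lambda$ contains $a_i/2$ for all $i\in I$, for instance for integer data and half-integral right-hand sides.

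Three features of the setting should be kept in mind. The whole right-hand side varies, so an upper bound on a variable counts as a row with its own parameter. The number $N$ can be exponential in $L$. Finally, $N$ measures descriptions of optimal solutions and not of their values alone, so it depends on $\Lambda$ and, when there are ties, on $Q$.

The paper is organized as follows. Section 3 introduces the relaxations we use. In Section 4, Theorem 1 identifies a canonical smallest description. In Section 5, Theorem 2 shows how the exceptional right-hand sides of each dimension are generated from those of higher dimension. This leads to the algorithm of Section 6. Section 7 passes to real right-hand sides and, under an assumption on the instance $b=0$, recovers the minimal discrete representation of Ralphs and Hassanzadeh. Section 8 gives lower bounds. We begin with earlier work.

## 2 Related Work

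Blair and Jeroslow (1982) and Blair (1995) gave closed forms for the PILP and MILP value functions. Construction methods for finite sets of right-hand sides or bounded variables appear in Kong et al. (2006), Trapp et al. (2013), and Fallah et al. (2024). Parametric integer optimization admits polynomial algorithms in fixed dimension (Eisenbrand and Shmonin, 2008; Hoşten and Sturmfels, 2007). Recent periodicity theorems yield algorithms parameterized by the dimensions and entries of the matrix (Eisenbrand and Rothvoss, 2026; Ligthart, 2026). Gröbner bases treat all right-hand sides of a PILP at once (Conti and Traverso, 1991; Schultz et al., 1998), but Proposition 7 shows that their size is not polynomially bounded in $L$ and $N$. For LPs, see Gal and Nedoma (1972) and Avis and Fukuda (1992).

The closest work is that of Hoşten and Thomas (1999a, 1999b, 2003). They connected the group relaxations of Gomory (1965) and Wolsey (1971) with the *standard pairs* of Sturmfels et al. (1995). For a PILP with $\Lambda=A\mathbb Z^n$, the pairs defined below are the standard pairs of an initial ideal of the toric ideal of $A$, and $N$ is its *arithmetic degree*. Hoşten and Thomas showed that the pairs reduce each instance to linear algebra. They gave an algorithm for the pairs that avoids Buchberger's procedure, and they proved that the index sets of the pairs occur in saturated chains.

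Sections 3 and 4 largely adapt this framework to mixed integer problems. The choice of the worst relaxation in Lemma 1 comes from the proof of their chain theorem. The new ingredients are the initial-segment property in that lemma, the feasibility certificates of Lemma 2, and the algorithm built from them. We know of no earlier method with running time polynomial in $L$ and $N$, even for solving a single instance of a PILP.

## 3 The Group Relaxations

For $\rho\subseteq\{1,\dots,n\}$, let $\bar\rho$ be its complement and write $\rho+k$ for $\rho\cup\{k\}$. Let $\mathbb M^\rho$ be the set of vectors of $\mathbb M$ supported in $\rho$, and let $\mathbb M^\rho_+$ be the set of nonnegative ones. Dropping the sign constraints on $\rho$ gives

$$X_\rho(b)=\{x\in\mathbb M: Ax=b,\ x_{\bar\rho}\ge0\}. \tag{GR}$$

We call $\rho$ a *face* if no $h\in\mathbb R^n$ satisfies $Ah=0$, $h_{\bar\rho}\ge0$, and $h\prec0$. The empty set is a face, and every subset of a face is a face.

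We use two standard tools (see Schrijver, 1986; Sturmfels, 1996). First, the integer solutions of a rational system of equations can be parameterized in polynomial time by the Hermite normal form. Second, every $h\in\ker A$ is a positive combination of at most $n$ *circuits* whose nonzero entries agree in sign with those of $h$. Here a circuit is a primitive integer vector of minimal support in $\ker A$. The entries of circuits are bounded in absolute value by some $\Delta\le2^{\operatorname{poly}(L)}$.

**Proposition 1** *If $\rho$ is a face, every nonempty $X_\rho(b)$ has a least element, denoted $x^\rho(b)$. If $\rho$ is not a face, no $X_\rho(b)$ has a least element. The maximal faces index bases of $A$ and can be listed in time polynomial in $L$ and their number.*

*Proof.* By the circuit decomposition, $\rho$ fails to be a face exactly when some circuit $g\prec0$ has $g_{\bar\rho}\ge0$. Adding such a circuit improves any point of $X_\rho(b)$.

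If $\rho$ is a face, the polyhedron $\{x:Ax=b,\ x_{\bar\rho}\ge0\}$ is the sum of a polytope and a cone generated by integer vectors $h\succeq0$. Subtracting integer multiples of these generators moves every point of $X_\rho(b)$, without making it worse, into a fixed compact subset of $X_\rho(b)$. A nonempty compact set has a least element.

For the last claim, let $\tilde c=\sum_l\epsilon^{l-1}Q_l$, where $Q_l$ is row $l$ of $Q$. Choose $\epsilon>0$ of polynomial encoding length so that $\tilde c^\top g<0$ for every circuit $g\prec0$. Then no circuit is orthogonal to $\tilde c$. By Farkas' lemma, $\rho$ is a face exactly when the constraints indexed by $\rho$ are all tight at some point of $D=\{\nu:A^\top\nu\le\tilde c\}$. A set of tight constraints cannot contain the support of a circuit. Hence $D$ is a nonempty, pointed, simple polyhedron whose vertices correspond to the maximal faces. A search of its connected graph by pivoting lists them. ■

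We say that $x$ is *$\rho$-optimal* if it is the least element of $X_\rho(Ax)$. Thus $\emptyset$-optimal means optimal, and $0$ is $\rho$-optimal for every face $\rho$.

**Proposition 2**

*(a) If $x$ is $\rho$-optimal, $x'\in\mathbb M$, and $0\le x'_{\bar\rho}\le x_{\bar\rho}$, then $x'$ is $\rho$-optimal.*

*(b) If $x$ is $\sigma$-optimal, $\rho\subseteq\sigma$, and $x_{\bar\rho}\ge0$, then $x$ is $\rho$-optimal.*

*(c) If $h\ge0$ has support $\sigma$ and $p+th$ is optimal for all $t\in\mathbb Z_+$, then $p$ is $\sigma$-optimal.*

*Proof.* A point $x\in\mathbb M$ with $x_{\bar\rho}\ge0$ fails to be $\rho$-optimal exactly when some $g\in\mathbb M\cap\ker A$ has $g\prec0$ and $(x+g)_{\bar\rho}\ge0$. In (a), such a vector for $x'$ would also serve for $x$. Part (b) follows from $X_\rho(b)\subseteq X_\sigma(b)$. In (c), such a vector for $p$ and $\sigma$ would give $p+th+g\ge0$ for large $t$. ■

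The only integer problems our algorithm solves directly are those in the next proposition. We use Theorem 1.1 of Luo (2026): a rational MILP with $k$ integer variables can be solved deterministically in time $2^{O(k)}$ times a polynomial in its encoding length. Using Kannan (1987) instead would replace $2^{O(d)}$ by $2^{O(d\log(d+1))}$ throughout. For a PILP, neither result is needed.

**Proposition 3** *Let $\rho$ and $\sigma$ be faces, let $J\subseteq I\cap(\sigma+k)$ for some index $k$, and let $b$ be rational. Consider the points of $X_\rho(b)$ that take prescribed values on $I\setminus J$. We can find the least such point, or decide that there is none, in time $2^{O(d)}$ times a polynomial in the encoding length of the data.*

*Proof.* We may assume that $\sigma$ is maximal. The columns indexed by $\sigma\cap I$ span $\mathbb R^m$ modulo $\operatorname{span}A_C$. Therefore

$$\dim\{\xi\in\mathbb R^{\sigma\cap I}:A_{\sigma\cap I}\,\xi\in\operatorname{span}A_C\}=\operatorname{rank}A_C-|\sigma\cap C|\le d. \tag{3.1}$$

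Read modulo $\operatorname{span}A_C$, the equations $Ax=b$ thus confine $x_J$ to a rational affine space of dimension at most $d+1$. Parameterizing its integer points leaves a MILP with at most $d+1$ integer variables. We minimize the rows of $Q$ in turn, fixing each optimal value before continuing.

The compactness argument of Proposition 1 shows that a least point exists whenever the problem is feasible, and that its integer part has polynomial encoding length. Its continuous part is a vertex of the polyhedron that remains when the integer part is fixed. All the values fixed along the way therefore have polynomial encoding length. ■

## 4 A Characterization of the Smallest Description

The idea of this section is to file each optimal solution under a relaxation that cannot be weakened further without losing it. For a face $\rho$, put $\Lambda_\rho=\Lambda+A\mathbb M^\rho$. Write $b\equiv_\rho b'$ if $b-b'\in A\mathbb M^\rho$. By a *class* we mean an equivalence class of $\Lambda_\rho$ under this relation.

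**Definition 1** *A point is* $\rho$-critical *if it is $\rho$-optimal but not $(\rho+j)$-optimal for any $j\notin\rho$. A* standard pair *is a pair $(u,\rho)$ such that $u$ is $\rho$-critical, $u_\rho=0$, and $Au\in\Lambda_\rho$.*

By Proposition 2(a), whether $x\in\mathbb M$ is $\rho$-critical depends only on $x_{\bar\rho}$. For every maximal face $\sigma$, the pair $(0,\sigma)$ is standard.

**Definition 2** *With respect to a face $\rho$, a right-hand side $b\in\Lambda_\rho$ is*

- feasible *if $X_\rho(b)\ne\emptyset$;*
- critical *if it is feasible and $x^\rho(b)$ is $\rho$-critical;*
- covered *if $b=A(v+w)$ for a standard pair $(v,\sigma)$ with $\sigma\supsetneq\rho$ and some $w\in\mathbb M^\sigma$ with $w_{\sigma\setminus\rho}\ge0$.*

These properties depend only on the class of $b$. Since the columns of a face are independent, testing whether $b$ is covered takes one system of linear equations per pair.

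**Proposition 4** *Let $\rho$ be a face.*

*(a) The map $u\mapsto Au$ induces a bijection from the standard pairs $(u,\rho)$ to the critical classes.*

*(b) If $b$ is covered as in Definition 2, then $x^\rho(b)=v+w$.*

*(c) A vector $b\in\Lambda_\rho$ is critical if and only if it is feasible and not covered.*

*Proof.* For $w\in\mathbb M^\rho$ we have $x^\rho(b+Aw)=x^\rho(b)+w$. Each critical class thus contains exactly one $b$ for which $x^\rho(b)$ vanishes on $\rho$. This proves (a).

If $b$ is covered, Proposition 2 shows that $v+w$ is $\tau$-optimal whenever $\rho\subseteq\tau\subseteq\sigma$. This proves (b) and shows that $b$ is not critical.

Conversely, suppose that $b$ is feasible and not critical. Choose $\sigma\supsetneq\rho$ maximal such that $x=x^\rho(b)$ is $\sigma$-optimal. Write $x=v+w$ with $v_\sigma=0$ and $w\in\mathbb M^\sigma$. Then $v$ is $\sigma$-critical and $Av=b-Aw\in\Lambda_\sigma$, so $(v,\sigma)$ is a standard pair that covers $b$. ■

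**Proposition 5** *Every standard pair is rational and has encoding length $\operatorname{poly}(L)$. In particular, there are finitely many.*

*Proof.* Let $(u,\rho)$ be standard and let $j\notin\rho$. There is an $h\in\mathbb M\cap\ker A$ with $h\prec0$ and $u+h\ge0$ outside $\rho+j$. Decompose it into circuits as

$$h=\sum_l\lambda_lg^l=\sum_l\lfloor\lambda_l\rfloor g^l+h'.$$

Either $h'\prec0$, or $g^l\prec0$ for some $l$ with $\lambda_l\ge1$. Call this vector $g$. It lies in $\mathbb M\cap\ker A$ and satisfies $\|g\|_\infty\le n\Delta$. Each $g_i$ lies between $0$ and $h_i$, so $u+g\ge0$ outside $\rho+j$. Since $u$ is $\rho$-optimal, $u_j+g_j<0$. Thus $0\le u_j<n\Delta$.

It remains to bound the denominators. Let $E=C\cap(\rho\cup\operatorname{supp}u)$. The columns of $A_E$ are independent, since otherwise a small multiple of a dependency, with the appropriate sign, would improve $u$. Choose $x\in u+\mathbb M^\rho$ with $Ax\in\Lambda$. Then $A_Ex_E=Ax-A_Ix_I\in\Lambda$. By Cramer's rule, the entries of $x_E$ have a common denominator of polynomial encoding length. ■

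**Theorem 1 (Smallest Description)** *The families $u+\mathbb M_+^\rho$, where $(u,\rho)$ ranges over the standard pairs, form a description. No description has fewer families, so there are exactly $N$ standard pairs.*

*Proof.* These families consist of optimal points by Proposition 2. By Proposition 4 with $\rho=\emptyset$, they contain the optimal solution for every feasible $b\in\Lambda$.

Now take any description and any standard pair $(u,\rho)$. Choose $w\in\mathbb M^\rho$ with $A(u+w)\in\Lambda$, and a positive integer $q$ with $qa_j\in\Lambda$ for all $j$. For large integers $t$, the points

$$x^t=u+w+tq\sum_{j\in\rho}e_j \tag{4.1}$$

are optimal and have right-hand sides in $\Lambda$. Some family $p+H$ of the description contains $x^t$ for infinitely many $t$.

Every $h\in H$ is nonnegative, because $p+th\ge0$ for all $t\in\mathbb Z_+$. The union $\sigma$ of the supports of the vectors in $H$ is therefore the support of one of them. By Proposition 2(c), $p$ is $\sigma$-optimal. All points of $p+H$ agree with $p$ outside $\sigma$. It follows that $\rho\subseteq\sigma$ and that the points $x^t$ in this family are $\sigma$-optimal. They are also $\rho$-critical, so Proposition 2(b) forces $\sigma=\rho$, and then $p_{\bar\rho}=u_{\bar\rho}$. The family thus determines the pair, and distinct pairs require distinct families. ■

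Once the pairs are known, an instance with $b\in\Lambda$ is solved by testing whether $b-Au\in A\mathbb M^\rho_+$ for each pair. Any success gives the optimal solution. If every test fails, the instance is infeasible.

## 5 Critical Right-Hand Sides

Fix a face $\rho$ and suppose that the standard pairs of all larger faces are known. By Proposition 4, the classes we still need are those that are feasible and not covered. Two obstacles remain: finding the classes that the known families miss, and deciding which of them are feasible. We show that it suffices to search along finitely many rays and to look only for feasible solutions of a special form.

Let $(v,\rho+k)$ be a standard pair with $k\notin\rho$. Let $t_1<t_2<\cdots$ be the positive numbers $t$ for which $te_k\in\mathbb M$ and $Av-ta_k\in\Lambda_\rho$.

If $k\in I$, then $t_l=l$. If $k\in C$, work modulo $\operatorname{span}A_{\rho\cap C}$. There $\Lambda_\rho$ is a full-dimensional rational lattice and $a_k$ is a nonzero rational vector. The line $Av+\mathbb Ra_k$ meets this lattice because $Av\in\Lambda_{\rho+k}$. The numbers $t_l$ thus form an arithmetic progression, which the Hermite normal form yields in polynomial time.

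**Definition 3**

- *The* ray *of $(v,\rho+k)$ is the sequence $b^l=Av-t_la_k$, $l=1,2,\dots$*
- *A point $b$ of this ray is* certified *if there are a standard pair $(v',\sigma)$ with $\sigma\supsetneq\rho$, a vector $f\in\{0\}\cup\{e_i:i\in I\}$, and a point $x\in X_\rho(b)$ that agrees with $v'+f$ on $I\setminus(\sigma+k)$.*
- *The* stem *of the ray is its longest initial segment all of whose points are certified and not covered.*

Distinct points of a ray lie in distinct classes, since the columns indexed by $\rho+k$ are independent. The main result of this section is the following.

**Theorem 2 (Generation of Critical Classes)** *Let $\rho$ be a face.*

- *If $\rho$ is maximal, let $W_0=\{0\}$ and let $G$ be a basis of the lattice $\Lambda\cap A\mathbb M$.*
- *Otherwise, let $W_0$ be the union of the stems of all standard pairs $(v,\rho+k)$ with $k\notin\rho$, and let $G=\{a_i:i\in I\}$.*

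*Then the critical classes are exactly those that can be reached from $W_0$ by repeatedly adding elements of $G$ without entering a covered class.*

We prove the theorem through three lemmas. The first shows that every critical class lies on a ray and that all earlier points of that ray are critical too.

**Lemma 1** *Suppose that $\rho$ is not maximal and $b$ is critical. Then there are a standard pair $(v,\rho+k)$ with $k\notin\rho$ and a point $b^l$ of its ray such that $b\equiv_\rho b^l$ and $b^1,\dots,b^l$ are all critical.*

*Proof.* Let $J\neq\emptyset$ be the set of $j\notin\rho$ for which $\rho+j$ is a face. Put $x=x^\rho(b)$ and $y^j=x^{\rho+j}(b)$ for $j\in J$. Since $x$ is $\rho$-critical, $y^j\prec x$, and hence $y^j_j<0$. No other coordinate of $y^j$ outside $\rho$ is negative, so the points $y^j$ are distinct. Choose $k\in J$ so that $y^k$ is the *largest* of them under $\prec$.

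We claim that $y^k$ is $(\rho+k)$-critical. Let $j\notin\rho+k$. If $j\in J$, then $y^j$ lies in $X_{\rho+k+j}(b)$ and $y^j\prec y^k$. If $j\notin J$, then $\rho+k+j$ is not a face. In neither case is $y^k$ optimal for $\rho+k+j$, which proves the claim.

Let $v$ be $y^k$ with its coordinates in $\rho+k$ set to zero. Then $(v,\rho+k)$ is a standard pair and $b\equiv_\rho Av+y^k_ka_k$. Hence $-y^k_k=t_l$ for some $l$, and $b\equiv_\rho b^l$.

Now let $1\le s\le l$. Put $\delta=(t_l-t_s)e_k$ and $b'=b+A\delta$. Then $\delta\in\mathbb M$, $\delta\ge0$, and $b'\equiv_\rho b^s$. Since $x+\delta\in X_\rho(b')$, the point $x'=x^\rho(b')$ exists.

The least element of $X_{\rho+k}(b')$ is $y^k+\delta$. Its $k$th coordinate is $-t_s<0$, so it differs from $x'$. Therefore, for every $j\in J$,

$$y^j+\delta\ \preceq\ y^k+\delta\ \prec\ x'.$$

As $y^j+\delta\in X_{\rho+j}(b')$, the point $x'$ is not $(\rho+j)$-optimal for any $j\in J$. For the other indices $j\notin\rho$, no point is $(\rho+j)$-optimal. Thus $b^s$ is critical. ■

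A critical point of a ray need not be certified. The second lemma shows that enough of them are.

**Lemma 2** *Let $(u,\rho)$ be a standard pair with $\rho$ not maximal. Then either $(u-e_i,\rho)$ is a standard pair for some $i\in I$, or $Au$ is equivalent to a point of a stem.*

*Proof.* Assume that the first alternative fails. We first find $(v',\sigma)$ and $f$ as in Definition 3 such that

$$u\text{ agrees with }v'+f\text{ on }I\setminus\sigma. \tag{5.1}$$

If $u_I=0$, take $v'=f=0$ and any maximal face $\sigma\supsetneq\rho$.

Otherwise, choose $i\in I$ with $u_i\ge1$. The point $u-e_i$ is $\rho$-optimal, vanishes on $\rho$, and has its right-hand side in $\Lambda_\rho$. By assumption it is not $\rho$-critical. Proposition 4 gives $u-e_i=v'+w$ for a standard pair $(v',\sigma)$ with $\sigma\supsetneq\rho$ and some $w\in\mathbb M^\sigma$. So (5.1) holds with $f=e_i$.

Apply Lemma 1 to $Au$ to obtain a ray in direction $-a_k$ with $Au\equiv_\rho b^l$. Let $s\le l$. The point $b^s$ is critical and hence not covered. For a suitable $w'\in\mathbb M^\rho$, we have

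$$u+(t_l-t_s)e_k+w'\in X_\rho(b^s).$$

This point agrees with $u$ outside $\rho+k$. By (5.1), it certifies $b^s$. Hence $b^1,\dots,b^l$ all belong to the stem. ■

**Lemma 3** *If $\rho$ is maximal, no class is covered, and the critical classes form a finite group generated by the classes of $\Lambda\cap A\mathbb M$.*

*Proof.* There is no larger face, so no class is covered and every feasible class is critical. Since $A_\rho$ is a basis, some integer vector in $\ker A$ is positive on $\bar\rho$. Adding a multiple of it shows that $b\in\Lambda_\rho$ is feasible exactly when $b\in A\mathbb M$. Finally, $\Lambda_\rho\cap A\mathbb M=(\Lambda\cap A\mathbb M)+A\mathbb M^\rho$. Finiteness follows from Propositions 4(a) and 5. ■

*Proof of Theorem 2.* For maximal $\rho$, the theorem follows from Lemma 3, since every element of a finite abelian group is a nonnegative integer combination of its generators.

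Suppose that $\rho$ is not maximal. Points of stems are feasible, and adding $a_i$ with $i\in I$ preserves feasibility. Every class reached is therefore feasible and not covered, so it is critical. Conversely, the class of $Au$ is reached for every standard pair $(u,\rho)$, by Lemma 2 and induction on $\sum_{i\in I}u_i$. ■

**Example 2.** In (Ex.1), the maximal faces are $\{1\}$ and $\{3\}$. Take $\rho=\emptyset$. The ray of $(4e_2,\{1\})$ is $14,8,2,-4,\dots$, and its stem ends before the covered point $-4$. The pairs $(3e_2,\{1\})$ and $(2e_2,\{1\})$ have stems $9,3$ and $4$, respectively. These are the six exceptional right-hand sides of Example 1. ■

## 6 Output-Sensitive Algorithm for Construction

Theorem 2 identifies the critical classes of a face before their optimal solutions are known. Removing one unit of an integer variable from such a solution leads either to another critical class or to a covered class, whose solution is already available. The missing solutions can therefore be found by a shortest path computation on the critical classes alone.

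**Algorithm**

**Initialize:** List the maximal faces and set $\mathcal P=\emptyset$.

**for** $s=m,m-1,\dots,0$, and for each $\rho$ of size $s$ that is a maximal face or arises by deleting one index from the face of a pair in $\mathcal P$, **do**:

1. Use Theorem 2 to compute a set $W$ containing one representative of each critical class.
2. For each $b\in W$, let the label $\ell(b)$ be the least of the following points, or undefined if there are none:
   - the least $x\in X_\rho(b)$ with $x_{I\setminus\rho}=0$;
   - the points $e_i+x^\rho(b-a_i)$, for those $i\in I\setminus\rho$ such that $b-a_i$ is covered.
3. Make $|W|$ passes over all $b,b'\in W$ and $i\in I\setminus\rho$ such that $b=b'+a_i+Aw$ for some $w\in\mathbb M^\rho$. If $\ell(b')$ is defined, replace $\ell(b)$ by $\ell(b')+e_i+w$ when this point is smaller or $\ell(b)$ is undefined.
4. For each $b\in W$, set the coordinates of $\ell(b)$ in $\rho$ to zero, call the result $u$, and add $(u,\rho)$ to $\mathcal P$.

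**end for**

**return** $\mathcal P$.

**Theorem 3 (Output-Sensitive Construction)** *The algorithm returns the $N$ standard pairs in deterministic time $2^{O(d)}\operatorname{poly}(L,N)$.*

*Proof.* Assume inductively that $\mathcal P$ contains all standard pairs with faces of size greater than $s$, and only standard pairs. By Lemma 1, a face of size $s$ that is skipped carries no standard pair. For a face $\rho$ that is processed, rays, certificates, and coverings involve only pairs already in $\mathcal P$. Step 1 is thus correct by Theorem 2.

Every label $\ell(b)$ lies in $X_\rho(b)$. Let $b\in W$ and $x=x^\rho(b)$. If $x_{I\setminus\rho}=0$, Step 2 sets $\ell(b)=x$. Otherwise choose $i\in I\setminus\rho$ with $x_i\ge1$. By Proposition 2(a), $x-e_i=x^\rho(b-a_i)$. If $b-a_i$ is covered, Step 2 again sets $\ell(b)=x$.

In the remaining case, $b-a_i$ is critical and so is equivalent to some $b'\in W$. The label of $b$ is then correct at most one pass after that of $b'$. The sum of the coordinates in $I\setminus\rho$ drops by one from $x^\rho(b)$ to $x^\rho(b')$. A chain of such dependencies therefore never repeats a class, and $|W|$ passes suffice. By Proposition 4(a), Step 4 adds exactly the standard pairs with face $\rho$.

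We turn to the running time. Each maximal face carries a pair, so there are at most $N$ maximal faces, and at most $(m+1)N$ faces are processed. For each of them, $|W|\le N$ and there are at most $N$ rays.

The points of a stem lie in distinct critical classes. The scan of a ray thus stops after at most $N+1$ points. Each point requires at most $N$ linear systems to test whether it is covered, and at most $(n+1)N$ applications of Proposition 3 to test whether it is certified.

A basis of $\Lambda\cap A\mathbb M$ is obtained from the Hermite normal form, working modulo $\operatorname{span}A_C$. The search of Theorem 2 examines at most $nN$ sums, each of which is tested for being covered and for equivalence with the representatives already found. Step 2 uses Proposition 3 once per class, together with Proposition 4(b). Step 3 makes at most $nN^3$ updates.

While one face is processed, each representative or label is a sum of polynomially many vectors of polynomial encoding length. Only standard pairs are passed on to later faces, and these have encoding length $\operatorname{poly}(L)$ by Proposition 5. All numbers thus have encoding length $\operatorname{poly}(L,N)$. ■

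**Corollary 1** *The standard pairs can be computed in time $\operatorname{poly}(L,N)$ in each of the following cases:*

*(a) the problem is a PILP;*

*(b) $|I|$ or $\operatorname{rank}A_C$ is bounded by a constant;*

*(c) $a_i/2\in\Lambda$ for every $i\in I$.*

*Proof.* In cases (a) and (b), $d$ is bounded. In case (c), we show that $N\ge2^d$. Let $\sigma$ be a maximal face attaining $d$. Let $K$ be the lattice of integer points in the space (3.1), viewed in $\mathbb R^n$. It has rank $d$.

For $\xi\in K$, the vector $\frac12A\xi$ lies in both $\Lambda$ and $\operatorname{span}A_C$, so its class is critical by Lemma 3. If $\frac12A\xi\equiv_\sigma\frac12A\xi'$, the independence of the columns of $A_\sigma$ makes $\frac12(\xi-\xi')$ integral, so $\xi-\xi'\in2K$. The face $\sigma$ alone therefore carries at least $|K/2K|=2^d$ standard pairs. ■

In particular, every instance of a PILP can be solved in time polynomial in its encoding length and the arithmetic degree. The pairs also answer questions about all right-hand sides at once. The following uses the approach of Hoşten and Sturmfels (2007), whose polynomial algorithm is for PILPs of fixed dimension. Let $z_{LP}$ be the value function of the LP relaxation.

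**Corollary 2** *The largest gap $z(b)-z_{LP}(b)$ over feasible $b\in\Lambda$ can be computed in time $2^{O(d)}\operatorname{poly}(L,N)$.*

*Proof.* If the optimal solution $x$ lies in $u+\mathbb M^\rho_+$, the gap is $\max\{-c^\top h:Ah=0,\ x+h\ge0\}$. This is at most

$$\max\{-c^\top h:Ah=0,\ (u+h)_{\bar\rho}\ge0\},$$

which is finite because $\rho$ is a face. Equality holds at the points (4.1) for large $t$. It suffices to solve this LP for each pair. ■

## 7 The Discrete Representation

We now pass from the lattice to all real right-hand sides. Let $z_C$ be the value function of the LP with data $(A_C,c_C)$. For $y\in\mathbb Z^I_+$, put

$$\bar z(b;y)=c_I^\top y+z_C(b-A_Iy).$$

Ralphs and Hassanzadeh (2014) seek a minimal set $S_{min}$ of integer parts for which $z=\inf_{y\in S_{min}}\bar z(\cdot\,;y)$. Let $S$ be the set of integer parts of the optimal solutions for all real $b$. We identify $y$ with $(y,0)\in\mathbb M$. By Proposition 2(a), $y\in S$ exactly when $(y,0)$ is optimal.

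**Theorem 4 (Real Right-Hand Sides)**

*i. For every $b\in\mathbb R^m$,*

$$z(b)=\min_{y\in S}\bar z(b;y),\qquad\text{where}\qquad S=\bigcup_{(u,\rho)\ \mathrm{standard}}\big(u_I+\mathbb Z_+^{\rho\cap I}\big). \tag{7.1}$$

*Given the pairs, the instance with any rational $b$ can be solved in time $2^{O(d)}N$ times a polynomial in $L$ and the encoding length of $b$.*

*ii. Suppose that every minimum-cost solution for $b=0$ has $x_C=0$. Then ties may be broken by first maximizing $\sum_{j\in C}x_j$ and then minimizing $x_1,\dots,x_n$ in turn. Under this rule, $A_I$ is injective on $S$, and every $S'\subseteq\mathbb Z^I_+$ with $z=\inf_{y\in S'}\bar z(\cdot\,;y)$ satisfies $A_IS'\supseteq A_IS$. In particular, $S$ is minimal.*

*Proof.* Each $\bar z(\cdot\,;y)$ bounds $z$ from above, with equality at $b$ when $y$ is the integer part of the optimal solution. This gives the formula for $z$. If $y\in S$, then $(y,0)$ is optimal and its right-hand side lies in $\Lambda$. The formula for $S$ thus follows from Theorem 1. To solve an instance, apply Proposition 3 once per pair to the points of $X_\emptyset(b)$ that agree with $u$ on $I\setminus\rho$, and keep the least result.

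For part ii, a nonnegative circuit of cost zero has no continuous part, so the rule meets our requirement on $Q$. Let $y\in S$ and $b=A_Iy$. The optimal solution for $b$ is $(y,0)$, which proves injectivity. By the choice of rule, every minimum-cost solution for $b$ has $x_C=0$.

The finite values $\bar z(b;y')$ with $y'\in\mathbb Z_+^I$ have a common denominator, so the infimum over $S'$ is attained at some $y'$. This $y'$ is the integer part of a minimum-cost solution for $b$. Hence $A_Iy'=b$. ■

**Example 3.** The assumption of part ii holds for (Ex.1). The resulting minimal set is

$$S=\{(w,j,0):w\in\mathbb Z_+,\ j=0,\dots,4\}\ \cup\ \{(0,0,w):w\in\mathbb Z_+\}.$$

It represents the value function on the entire real line. ■

When $S$ is finite, it can be much smaller than $N$. In that case a label-setting argument, in the manner of Dijkstra's algorithm and of Martins (1984), removes the dependence on both $\Lambda$ and $d$.

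**Proposition 6** *If $S$ is finite, it can be computed in time $\operatorname{poly}(L,|S|)$ by solving LPs only.*

*Proof.* Fix a maximal face $\sigma$. Let $\pi(x)=x-w$, where $w$ is the real vector supported on $\sigma$ with $Aw=Ax$. Since $\sigma$ is a face, $x\le x'$ implies $\pi(x)\preceq\pi(x')$. If $Ax=Ax'$, then $\pi(x)-\pi(x')=x-x'$.

We grow a set $U\subseteq S$, starting from $\{0\}$. Call $y\notin U$ a *candidate* if $y-e_i\in U$ for some $i\in I$ and no $x\in X_\emptyset(A_Iy)$ has both $x_I\in U$ and $x\prec y$. The candidates can be found by polynomially many LPs.

Below each point of $S\setminus U$ lies a candidate, namely any minimal point of $\mathbb Z^I_+\setminus U$ below it. So if there is no candidate, then $U=S$.

Otherwise, choose a candidate $y$ with least $\pi(y)$. Suppose that $y\notin S$. Then the optimal solution $x$ for $A_Iy$ has $x\prec y$, so $x_I\in S\setminus U$. A candidate $y'\le x_I$ satisfies $\pi(y')\preceq\pi(x)\prec\pi(y)$, a contradiction. Thus $y\in S$, and we add it to $U$. ■

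## 8 Lower Bounds

We first show that the dependence on $d$ in Theorem 3 has the right form. The Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{\epsilon k})$.

**Theorem 5 (Cost of the Continuous Variables)** *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the standard pairs for all inputs $(A,Q,\Lambda)$ in time $\operatorname{poly}(L,N)$. Unless ETH fails, none does so in time $2^{o(d)}\operatorname{poly}(L,N)$.*

*Proof.* Consider the problem of deciding, for positive integers $\alpha_1,\dots,\alpha_k,\beta$, whether

$$\alpha^\top\xi=\beta\quad\text{for some }\xi\in\mathbb Z_+^k. \tag{8.1}$$

Subset sum with $q$ items is NP-hard and, under ETH, cannot be solved in time $2^{o(q)}$ times a polynomial (Jansen et al., 2016). It reduces to (8.1) with $k=2q$ in the usual way. Given positive items $s_i$ and a target $T\le\sum_is_i$, put $R=q+1$, $P=1+q\sum_is_i$, and $\gamma_i=P(R^q+R^{i-1})$. Use the coefficients $\gamma_i$ and $\gamma_i+s_i$, with $\beta=T+\sum_i\gamma_i$. A solution uses at most $q$ coefficients, counted with multiplicity. Comparing remainders modulo $P$ and then digits in base $R$ shows that it uses exactly one for each $i$ and selects items summing to $T$.

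Given (8.1), build a MILP with rows $0,\dots,k$ and the following columns, where $\mathbf 1$ is the all-ones vector:

- integer columns $2e_0,\dots,2e_k$ of cost $0$, whose index set we call $\sigma$;
- one integer column $\mathbf 1$ of cost $3$, with variable $y$;
- continuous columns $\mathbf 1+(2\beta/\alpha_j)e_j$ of cost $2$, with variables $\lambda_j$ for $j=1,\dots,k$.

Let $\Lambda=2\mathbb Z^{k+1}+\mathbb Z\mathbf 1$. Note that $d\le k$.

For $b\in\Lambda$, row $0$ forces $\mu=\sum_j\lambda_j$ to be an integer, and the cost is $3y+2\mu$. If $b\ge0$ has even entries, it has a unique solution of cost $0$. If $b\ge0$ has odd entries, it has a unique solution of cost $3$, with $y=1$ and $\mu=0$. A cheaper solution must have $y=0$ and $\mu=1$. The numbers $\xi_j=\beta\lambda_j/\alpha_j$ are then integers and solve (8.1). Conversely, a solution $\xi$ of (8.1) gives cost $2$ at $b=\mathbf 1+2(0,\xi)$.

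By Theorem 1 and its proof, (8.1) is therefore unsolvable exactly when the standard pairs are $(0,\sigma)$ and $(u,\sigma)$, where $u$ is the unit vector of the variable $y$. Run the supposed algorithm for the time it is allowed when $N=2$. Report that (8.1) is unsolvable if and only if it returns these two pairs. This decides (8.1) in polynomial time or in time $2^{o(k)}\operatorname{poly}(L)$, respectively. ■

Our last result shows that even Corollary 1(a) cannot be obtained by first computing a Gröbner basis. A *test set* of a PILP is a set of integer vectors $g\in\ker A$ with $g\succ0$, such that every nonoptimal $x\in\mathbb Z^n_+$ satisfies $x-g\ge0$ for one of them. The reduced Gröbner basis of the toric ideal is such a set.

**Proposition 7** *For every $k\ge1$ there is a PILP with $L=\operatorname{poly}(k)$ and $N=2^{O(k)}$ for which every test set has at least $2^{k^2}$ elements.*

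*Proof.* Let $K=2^k$. Use variables $s$ and $p_j,q_j,p'_j,q'_j$ for $j=1,\dots,k$. For each $j$, take three rows with left-hand sides

$$p_j+p'_j,\qquad q_j+q'_j,\qquad p'_j+q'_j+Ks.$$

Let $\Lambda=\mathbb Z^{3k}$. Minimize $s$, and break ties by minimizing $p_1,\dots,p_k$ in turn. Together with $b$, these values determine the solution.

The value of $s$ can be lowered exactly when $s\ge1$ and $p_j+q_j\ge K$ for all $j$. With $s$ fixed, $p_j$ can be lowered exactly when $p_j\ge1$ and $q'_j\ge1$. A point is thus optimal if and only if $p_jq'_j=0$ for all $j$, and either $s=0$ or $p_j+q_j<K$ for some $j$.

To obtain a description, choose for each $j$ which of $p_j,q'_j$ vanishes. Then fix either $s=0$ or the values of one pair $(p_j,q_j)$ with sum below $K$. This gives $N\le2^k(1+kK^2)$.

On the other hand, the $(K+1)^k$ points with $s=1$, $p'=q'=0$, and $p_j+q_j=K$ for all $j$ are minimal nonoptimal points. Let $x$ be one of them, and let $g$ be a test vector with $x-g\ge0$. The positive part of $g$ is nonoptimal and at most $x$, so it equals $x$. Each of these points therefore needs its own test vector. ■

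## 9 Conclusion

We have shown that the smallest description of the lexicographically optimal solutions of a PILP, for all right-hand sides, can be constructed in time polynomial in the lengths of the input and the output. For a MILP and a lattice of right-hand sides, the same holds up to a factor $2^{O(d)}$. This factor is necessary in general under ETH, and it is absorbed by the output size when the lattice contains half of each integer column. The output also represents the value function exactly on all of $\mathbb R^m$.

The number $N$ grows with the determinants of the optimal bases. For example, minimizing $x_1$ subject to $x_1+Kx_2=b$ in nonnegative integers requires $K$ families, although together they form a single box and one vector is a test set. It remains to determine whether descriptions that merge families into boxes or polyhedra can be constructed with a similar guarantee when no dimension is fixed.
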